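# Which Binary Adversarial Problems Can the (1,λ)-CoEA Solve under a Suitable Encoding?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a binary test-based problem, an algorithm learns only whether a design passes a test. Lehre and Lin showed that the competitive (1,λ)-CoEA can approximate the optimum of one such problem, DIAGONAL, in polynomial time. They asked when coevolution is efficient in general.

We answer this question for their algorithm when its genotype-phenotype encoding may be any polynomial-time map that does not depend on the instance. The algorithm keeps uniform initialisation, standard bit mutation and alternating selection, and λ is polynomial and ω(log n). With periodic restarts, it solves a problem class in expected polynomial time, for some encoding and some such λ, if and only if two conditions hold. First, some polynomial-time black-box algorithm solves the class. Second, blind sampling finds, with inverse-polynomial probability, either a solution or a 2×2 subgame that admits two consecutive improving moves. If a 2×2 copy of DIAGONAL is known, a single run almost matches the success probability of any given polynomial-time black-box algorithm. In contrast, for the same range of λ, no encoding makes the (1,λ)-EA with binary fitness efficient on a class that blind sampling cannot solve. Our encodings are artificial and the polynomials are large.

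## 1 Introduction

Competitive coevolutionary algorithms (CoEAs) evolve designs together with the tests that judge them. Hillis [10] obtained better sorting networks in this way than with tests that did not evolve. The usual explanation is an arms race: a new test exposes a fault, a new design repairs it, and the cycle repeats.

Runtime analysis has confirmed the efficiency of coevolution on particular families of games, including bilinear games [14] and impartial combinatorial games [2]. For pass/fail payoffs, Lehre and Lin [15] introduced DIAGONAL, in which a design $x$ passes a test $y$ when $|y|_1\le |x|_1$. They showed that the (1,λ)-CoEA, with large λ and restarts from the all-zero strings, approximates the optimum in polynomial time, whereas the (1,λ)-EA needs exponential time. They later analysed a population-based CoEA on the same game [17], and they have also studied the black-box complexity of adversarial optimisation [16].

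The separation in [15] concerns one game in one representation. A better representation might rescue the EA, and the success of the CoEA might depend on the long ladder of graded tests that DIAGONAL provides. We therefore ask:

1. Does the advantage of coevolution survive when both algorithms may use their best encoding?
2. Exactly which binary problems can the (1,λ)-CoEA then solve in polynomial time?

The closest results of this generality concern Valiant's model of evolvability [19], where fitness is the average performance on a fixed test distribution. Feldman [6] showed that this model is equivalent to learning from correlational statistical queries. Kaznatcheev [12] showed that frequency-dependent selection makes parities evolvable, which they are not in Valiant's model. Both models allow a purpose-built mutation operator. Here mutation is fixed, the initial genotypes are uniformly random, and the two players share nothing except their pass/fail outcomes.

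### Our Contributions

We first prove that, for polynomial $\lambda=\omega(\log n)$, the (1,λ)-EA with binary fitness is efficient only where blind sampling is, whatever the encoding (Theorem 1). The same holds for the CoEA if blind sampling rarely meets a two-step arms race (Theorem 2).

We then show that two steps suffice. Given a 2×2 copy of DIAGONAL and any polynomial-time black-box algorithm, there are an encoding and a polynomial λ with which the CoEA reproduces that algorithm (Theorem 3). Nothing is assumed about the rest of the game. This leads to an exact characterisation (Theorem 4). It implies, for example, that the Boolean functions that can be coevolved under a suitable encoding are precisely those that can be learned with membership queries.

We borrow several ideas. Keeping the history of a simulated algorithm in the genotype is due to Feldman [6]. Making mutations rare enough to arrive one at a time is standard in population genetics [9] and has been used in runtime analysis [18]. Phase 1 of our construction resembles a flashing ratchet [1], and Phase 2 is driven by a store of low entropy, as in Bennett's discussion of Brownian computers [3]. The proofs of Theorems 1–4 use no results from these works and are given in the appendix.

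## 2 Preliminaries

The mutation parameter $\chi>0$ is any constant, and $n$ is sufficiently large. Polynomial parameters are computable in time polynomial in $n$. Neither they nor the bounds written $1/\mathrm{poly}(n)$ depend on the instance.

### 2.1 Binary Games and Arms Races

**Definition 1 (Problem class).** For each $n$, a problem class has sets $\mathcal X$ of designs and $\mathcal Y$ of tests, given as bitstrings of polynomial length. It also has a set of instances $g:\mathcal X\times\mathcal Y\to\{0,1\}$, each with a set of solutions $\mathrm{Sol}(g)\subseteq\mathcal X\times\mathcal Y$.

The solution concept is arbitrary. Maximin optima and their approximations are examples. A *black-box algorithm* is a randomised algorithm that queries values of $g$ and outputs a pair.

The design *wins* at $(x,y)$ if $g(x,y)=1$, and otherwise the test wins. A change of one player's strategy is *helpful* if it turns that player from loser into winner, and *harmful* if it does the opposite.

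**Definition 2 (Arms race).** Designs $x_0,x_1$ and tests $y_0,y_1$ form an arms race if
$$g(x_0,y_0)+g(x_1,y_1)\ne g(x_0,y_1)+g(x_1,y_0).$$
They form an *anchor* if $g(x_0,y_0)=1$, $g(x_0,y_1)=0$ and $g(x_1,y_1)=1$. The anchor is *diagonal* if $g(x_1,y_0)=1$, and *cyclic* otherwise.

In an anchor, $y_1$ exposes a fault of $x_0$ and $x_1$ repairs it. A diagonal anchor is DIAGONAL with $n=1$, and a cyclic anchor is matching pennies.

Ten of the sixteen binary 2×2 matrices are arms races. Up to the order of the strategies, four are diagonal anchors, four are diagonal anchors with the players' roles exchanged, and two are cyclic anchors. These are exactly the matrices that admit two consecutive helpful moves.

### 2.2 Encodings and Algorithms

**Definition 3 (Encoding).** An encoding consists of a polynomial length $m\ge2\chi$ and polynomial-time maps $\varphi:\{0,1\}^m\to\mathcal X$ and $\psi:\{0,1\}^m\to\mathcal Y$. The maps have no access to $g$.

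*Blind sampling* applies $\varphi$ and $\psi$ to independent uniform strings. Let $\sigma(g)$ be the probability that a blindly sampled pair is a solution. Let $\theta(g)$ be the probability that two blindly sampled designs and two blindly sampled tests form an arms race.

Mutation flips each bit independently with probability $\chi/m$, and ties are broken uniformly at random. The (1,λ)-EA starts from a uniform string and repeatedly replaces it by the fittest of λ independent mutants. The CoEA is Algorithm 2 of [15], applied to the encoded game.

> **(1,λ)-CoEA (alternating update).**
> Sample $u,v\in\{0,1\}^m$ independently and uniformly. In generation $t=1,2,\dots$:
> - If $t$ is even, create λ mutants of $u$ and replace $u$ by one that maximises $g(\varphi(\cdot),\psi(v))$.
> - If $t$ is odd, create λ mutants of $v$ and replace $v$ by one that minimises $g(\varphi(u),\psi(\cdot))$.

The CoEA *reaches* a solution when $(\varphi(u),\psi(v))\in\mathrm{Sol}(g)$. In lower bounds we count the initial point as evaluated.

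## 3 No Encoding Helps without an Arms Race

We begin with a bound that holds for every binary fitness function.

**Theorem 1.** *Let $m\ge 2\chi$, $f:\{0,1\}^m\to\{0,1\}$ and $S\subseteq\{0,1\}^m$. The probability that the (1,λ)-EA on $f$ evaluates a point of $S$ within $T$ generations is at most*
$$4^\chi(1+\lambda T)^2\,\frac{|S|}{2^m}+T(1-4^{-\chi})^\lambda .$$

To apply it, decode the genotype into a pair $(x,y)$ in any way, let $f$ be the payoff, and let $S$ consist of the genotypes of solutions. If $\lambda=\omega(\log n)$ and $\lambda,T$ are polynomial, the last term is $n^{-\omega(1)}$. The EA then succeeds with probability $1/\mathrm{poly}(n)$ only if a uniformly random genotype does.

The bound extends to coevolution, because a game with few arms races almost ignores one of its players.

**Lemma 1.** *For every encoding and every $g$, there is a binary function $g'$ of $x$ alone or of $y$ alone that differs from $g$ on a blindly sampled pair with probability at most $2\sqrt{\theta(g)}$.*

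**Theorem 2.** *For every encoding and every $g$, the probability that the (1,λ)-CoEA evaluates a solution within $T$ generations is at most*
$$4^\chi(1+\lambda T)^2\left(\sigma(g)+2\sqrt{\theta(g)}\right)+T(1-4^{-\chi})^\lambda .$$

## 4 Competitive Coevolution Needs Only a Two-Step Arms Race

A simulation faces two obstacles. The uniform distribution is stationary under mutation, so a random genotype contains no clock. Also, neither player's decoder can read a payoff or the opponent's genotype.

We overcome them in two phases. In Phase 1, the players run around the anchor many times, and selection drives a large set of genes into a rare state. In Phase 2, mutation erodes this state at a predictable speed, which gives the players synchronised timers. A timer that would trigger a harmful move is held back by selection, and its delay records the outcome.

### 4.1 Characteristic Lemmas for Alternating Update

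We first replace the algorithm by a process in continuous time.

**Definition 4 (Gene system).** Each player has its own copy of a list of genes. A gene $\gamma$ has a law $\nu_\gamma$ on finitely many alleles and a rate $r_\gamma\in(0,1]$. Each player's strategy is a function of that player's alleles. Initial alleles are drawn independently from their laws.

Each gene receives two independent Poisson streams of *proposals*, each proposal carrying a fresh allele drawn from $\nu_\gamma$.

- *Ordinary* proposals have rate $r_\gamma$ and are accepted unless harmful.
- *Extra* proposals have rate $(\lambda-1)r_\gamma$ and are accepted exactly when helpful.

The system is *polynomial* if it has polynomially many genes, the strategies are computable in polynomial time, and all rates and probabilities are multiples of $2^{-d}$ with $2^d$ polynomial.

**Lemma 2.** *Take a polynomial gene system and polynomial $\lambda\ge2$, $H$ and $1/\delta$. There are an encoding and a polynomial $T$ with the following property for every $g$. If the system reaches a solution by time $H$ with probability $p$, then the (1,λ)-CoEA reaches one within $T$ generations with probability at least $p-\delta$.*

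Next we describe what the players will do once they have timers.

**Definition 5 (Protocol).** A protocol starts at $(x_1,y_1)$ and has $J$ rounds, each assigned in advance to one player, the *mover*. The mover attempts to switch to some strategy. The attempt is rejected if it is harmful and accepted otherwise. Each attempted strategy is a polynomial-time function of the mover's private random seed and the verdicts on its own earlier attempts.

**Lemma 3.** *Let $\mathcal B$ be a polynomial-time black-box algorithm. Suppose the design player computes $x_0,x_1$ from its seed and the test player computes $y_0,y_1$ from its seed. There is a protocol with polynomial $J$ that ends at the output of $\mathcal B$ whenever these strategies form an anchor. The random bits of $\mathcal B$ are a separate part of the design player's seed.*

### 4.2 The Gene System

Fix such a protocol, with seeds of $L$ bits. A *cell* is a gene whose law gives the allele *charged* with a small probability $\rho$, and *blank* otherwise. Each player has the following genes.

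- **Timers** $0,\dots,J$, each consisting of $N$ cells. We write $K_j$ for the number of blank cells in timer $j$.
- Three further cells, called **flags**.
- **Seed genes**, which are uniform bits. Each seed bit is the majority of $s$ of them, with $s$ odd. The seed is *stable* if no change of a single gene alters it.
- Two **pointers**, each uniform on $A$ addresses. There is an address for every cell, and there are addresses $\top$ and $\bot$. Surplus addresses behave like $\bot$.

Pointers have rate 1. All other genes are *slow* and have rate $r$.

**Script mode.** For an integer $W$, put $c_j=20Wj+6W$. For each of its own rounds $j$, the player reads the verdict
$$e_j=\begin{cases}\mathbf 1[K_j\ge c_j]&\text{if }K_0<20W(j+1),\\ \mathbf 1[K_0-K_j<7W]&\text{otherwise,}\end{cases}$$
where 1 means accepted. It computes its attempts from these verdicts and plays the last accepted one. If there is none, it plays $x_1$ (respectively $y_1$).

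**Charging mode.** The player plays $x_1$ (respectively $y_1$) if both pointers hold *lit* addresses, and $x_0$ (respectively $y_0$) otherwise. The address $\top$ is lit and $\bot$ is not. A timer cell is lit if it is charged or at least two flags are charged. A flag is lit if it is charged and all timer cells are lit.

A player is in script mode if at least two of its flags are charged and $K_0\ge2$. Otherwise it is in charging mode.

**Parameters.** Let $\delta\le1/12$ with $1/\delta$ polynomial. Put
$$Z=20W(J+2),\qquad F=Ls+3,\qquad M=(J+1)N+3.$$
Let $A$ be the least power of two with $A\ge M+2$, and put $\pi=e^{-20}A^{-8}/2$ and $T_0=10M/(\pi\delta)$. Choose $s$, $W\ge12$, $N$, $\rho$ and $r$, in this order, so that each of
$$\frac{4L}{\sqrt s},\qquad \frac{2(J+1)Z}{W^2},\qquad \frac{2FZ+2(J+1)(WZ+Z^2)}{N},\qquad 2M\rho,\qquad 2(A+F)(1+T_0)r \tag{1}$$
is at most $\delta$. We take $\rho$ and $r$ to be powers of $1/2$. Finally, let
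$$\lambda\ge\lambda_0:=1+\frac1{r\rho}.$$
All of $s,W,N,1/\rho,1/r$ and $\lambda_0$ can be taken polynomial.

### 4.3 Phase 1

**Definition 6 (Ready).** A configuration is ready if, for both players:

1. the seed is stable and every $K_j$ is less than $W$;
2. the player is in script mode, and remains so after any timer cells are blanked and at most one further gene is changed.

**Lemma 4.** *Condition on stable initial seeds that give a diagonal anchor. With probability at least $1-6\delta$, the configuration at time $T_0+W/(2Nr)$ is ready and has the same seeds.*

The reason is that, in a diagonal anchor, $x_1$ is never worse than $x_0$ and $y_1$ is never worse than $y_0$. Charging a cell is therefore sometimes helpful, while blanking it is not.

A cyclic anchor lacks this monotonicity. In that case we let the players charge their timers one after the other, and settle for a smaller success probability.

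**Lemma 5.** *For every polynomial $\lambda\ge\lambda_0$, there is a polynomial variant of the gene system with the same timers, seeds, script mode and number of slow genes for which the following holds. Conditional on stable initial seeds that give a cyclic anchor, it reaches a ready configuration with the same seeds in polynomial time with probability $1/\mathrm{poly}(n)$.*

### 4.4 Phase 2

**Lemma 6.** *Start either gene system in a ready configuration. With probability at least $1-3\delta$, the pair of strategies passes through all positions of the protocol within time $Z/(Nr)$.*

Combining the two phases gives our simulation theorem. It needs no restarts.

**Theorem 3.** *Let $\mathcal B$ be a polynomial-time black-box algorithm that outputs a solution with probability $\beta(g)$. Let $(x_0,x_1)$ and $(y_0,y_1)$ be produced by two independent polynomial-time procedures without access to $g$, and let $\alpha(g)$ be the probability that they form a diagonal anchor.*

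*For every $\varepsilon=1/\mathrm{poly}(n)$ there is a polynomial $\lambda_0$ such that, for every polynomial $\lambda\ge\lambda_0$, there are an encoding and a polynomial $T$ with the following property. On every $g$, the (1,λ)-CoEA reaches a solution within $T$ generations with probability at least $\alpha(g)\beta(g)-\varepsilon$.*

If a diagonal anchor is known, then $\alpha=1$ and the CoEA loses at most $\varepsilon$ against $\mathcal B$. We can now state the main result.

**Theorem 4.** *For every problem class and every constant $\chi>0$, the following are equivalent.*

1. *There are an encoding, a polynomial $\lambda=\omega(\log n)$ and a polynomial $T$ such that, on every instance, the (1,λ)-CoEA reaches a solution within $T$ generations with probability $1/\mathrm{poly}(n)$.*
2. *Both of the following hold.*
   - *(a) Some polynomial-time black-box algorithm outputs a solution with probability $1/\mathrm{poly}(n)$ on every instance.*
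   - *(b) For some encoding, $\sigma(g)+\theta(g)\ge1/\mathrm{poly}(n)$ on every instance.*

Statement 1 is equivalent to expected polynomial runtime when the algorithm is restarted every $T$ generations. Condition (b) concerns only four blind samples, and the arms race they form need not be related to the solution.

## 5 Examples

The first example shows that the separation on DIAGONAL survives every change of encoding. We hide the optimum, since otherwise the decoder could simply output it.

**Corollary 1.** *Consider the instances $\mathrm{DIAGONAL}(x\oplus a,y\oplus b)$ for $a,b\in\{0,1\}^n$, with solution $(\bar a,\bar b)$. For a suitable encoding and λ, the (1,λ)-CoEA with restarts has expected polynomial runtime. For every encoding and every $\lambda\ge n$, the (1,λ)-EA needs $2^{\Omega(n)}$ evaluations on some instance, with probability $1-2^{-\Omega(n)}$.*

The second shows that condition (b) does not follow from (a), and that a test carrying no information can be decisive.

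**Corollary 2.** *Let the designs be the integers $0\le x<2^n$. Let there be one test, which $x$ passes if $x\ge t$ for an unknown $1\le t<2^n$, and let the goal be $x=t$. For every encoding and every $\lambda\ge n$, the (1,λ)-CoEA needs $2^{\Omega(n)}$ evaluations on some instance, with probability $1-2^{-\Omega(n)}$.*

*If a second test is added that every design passes, then for a suitable encoding and λ it succeeds in polynomial time with probability at least $1-1/n$.*

The third concerns learning. For a target $f$ from a class of Boolean functions, let the designs be circuits $h$ of a given polynomial size and let the tests be inputs. Put $g_f(h,y)=\mathbf 1[h(y)=f(y)]$. A pair is a solution if $h$ meets a given accuracy requirement.

**Corollary 3.** *Statement 1 of Theorem 4 holds for this class if and only if some polynomial-time algorithm with membership queries to $f$ finds an accurate $h$ with probability $1/\mathrm{poly}(n)$. If that algorithm succeeds with probability $\beta$, then for a suitable encoding and λ a single polynomial-length run of the CoEA succeeds with probability at least $\beta/4-1/n$.*

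This covers parities, which $n$ membership queries identify. It also covers polynomial-size DNF formulas, which can be learned with membership queries to any inverse-polynomial error under the uniform distribution in polynomial time [11]. Neither class is efficiently learnable from statistical queries under that distribution [4, 13], so neither is evolvable in Valiant's model [19].

## 6 Discussion and Conclusion

With binary payoffs, a free choice of encoding and polynomial $\lambda=\omega(\log n)$, the (1,λ)-EA has the power of blind sampling. The (1,λ)-CoEA has the full power of polynomial-time black-box computation once a two-step arms race can be sampled. Cycling is usually counted among the pathologies of coevolution [8], and sustained arms races are regarded as hard to obtain [5, 7]. In our construction, cycling on four positions is what moves the genotypes away from the uniform distribution.

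These results concern what is possible in principle. The encodings are tailored to the class and to λ, most of their bits are non-coding, and the polynomials have high degree. We make no claim about natural encodings.

Two questions remain. Our lower bounds do not cover $\lambda=O(\log n)$, where comma selection can lose a winning genotype within polynomial time. We also do not know whether a known cyclic anchor suffices without restarts.

## References

1. Ajdari, A., Prost, J.: Mouvement induit par un potentiel périodique de basse symétrie: diélectrophorèse pulsée. C. R. Acad. Sci. Paris II 315 (1992)
2. Benford, A., Lehre, P.K.: A general upper bound for the runtime of a coevolutionary algorithm on impartial combinatorial games. arXiv:2409.04177
3. Bennett, C.H.: The thermodynamics of computation: a review. Int. J. Theor. Phys. 21 (1982)
4. Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., Rudich, S.: Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC (1994)
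5. Cliff, D., Miller, G.F.: Tracking the Red Queen: measurements of adaptive progress in co-evolutionary simulations. ECAL (1995)
6. Feldman, V.: Evolvability from learning algorithms. STOC (2008)
7. Ficici, S.G., Pollack, J.B.: Challenges in coevolutionary learning: arms-race dynamics, open-endedness, and mediocre stable states. Artificial Life VI (1998)
8. Popovici, E., Bucci, A., Wiegand, R.P., de Jong, E.D.: Coevolutionary principles. In: Handbook of Natural Computing. Springer (2012)
9. Gillespie, J.H.: Some properties of finite populations experiencing strong selection and weak mutation. Am. Nat. 121 (1983)
10. Hillis, W.D.: Co-evolving parasites improve simulated evolution as an optimization procedure. Physica D 42 (1990)
11. Jackson, J.: An efficient membership-query algorithm for learning DNF with respect to the uniform distribution. J. Comput. Syst. Sci. 55 (1997)
12. Kaznatcheev, A.: Evolution is exponentially more powerful with frequency-dependent selection. bioRxiv 2020.05.03.075069
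13. Kearns, M.: Efficient noise-tolerant learning from statistical queries. J. ACM 45 (1998)
14. Lehre, P.K.: Runtime analysis of competitive co-evolutionary algorithms for maximin optimisation of a bilinear function. Algorithmica (2024)
15. Lehre, P.K., Lin, S.: Overcoming binary adversarial optimisation with competitive coevolution. PPSN (2024). arXiv:2407.17875
16. Lehre, P.K., Lin, S.: No free lunch theorem and black-box complexity analysis for adversarial optimisation. NeurIPS (2024)
17. Lehre, P.K., Lin, S.: Towards runtime analysis of population-based co-evolutionary algorithms on sparse binary zero-sum game. AAAI (2025)
18. Paixão, T., Pérez Heredia, J., Sudholt, D., Trubenová, B.: Towards a runtime comparison of natural and artificial evolution. Algorithmica 78 (2017)
19. Valiant, L.G.: Evolvability. J. ACM 56 (2009)

## Omitted Proofs

### Proof of Theorem 1

Let $P$ be the mutation kernel. It is symmetric, and $P(z,z)=(1-\chi/m)^m\ge p_0:=4^{-\chi}$. Let $q(z)$ be the probability that a mutant of $z$ has fitness 1. One generation moves from $z$ to $z'$ with probability
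$$P(z,z')(1-q(z))^{\lambda-1}\le P(z,z')\qquad\text{if }f(z')=0,$$
$$P(z,z')\,\frac{1-(1-q(z))^\lambda}{q(z)}\le P(z,z')\min\{\lambda,1/q(z)\}\qquad\text{if }f(z')=1.$$

Let $E_t$ be the event that the fitness has not dropped up to generation $t$. Put $D_t(z)=2^m\Pr(z_t=z,E_t)$ and $C_t=(1+\lambda t)/p_0$. We claim that
$$D_t(z)\le1\ \text{ if }f(z)=0,\qquad D_t(z)\le C_t\,q(z)\ \text{ if }f(z)=1.$$
This holds for $t=0$, since $q(z)\ge p_0$ whenever $f(z)=1$. On $E_{t+1}$, a point of fitness 0 can only be entered from fitness 0, so the symmetry of $P$ preserves the first bound. If $f(z')=1$, then
$$D_{t+1}(z')\le\lambda\sum_{f(z)=0}P(z,z')+C_t\sum_{f(z)=1}P(z,z')\le\lambda+C_tq(z')\le C_{t+1}q(z').$$

Thus $D_t\le C_T$ for $t\le T$, and mutation preserves this bound. Each of the $1+\lambda T$ evaluated points therefore lies in $S$, with no earlier drop, with probability at most $C_T|S|/2^m$. A drop requires that no mutant equals its parent, so $\Pr(E_T^c)\le T(1-p_0)^\lambda$. A union bound completes the proof. ∎

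### Proof of Lemma 1

By averaging, there is a pair $(x',y')$ such that
$$g(x,y)+g(x',y')=g(x,y')+g(x',y)$$
with probability at least $1-\theta$ over a blind pair $(x,y)$. Replacing $g$ by $1-g$ if necessary, assume $g(x',y')=0$.

Then $g(x,y)=a(x)+b(y)$ with probability at least $1-\theta$, where $a=g(\cdot,y')$ and $b=g(x',\cdot)$ are binary. Since $g\le1$ and $x,y$ are independent, $\Pr(a=1)\Pr(b=1)\le\theta$. One factor, say the second, is at most $\sqrt\theta$. Hence $\Pr(g\ne a)\le\theta+\sqrt\theta\le2\sqrt\theta$. ∎

### Proof of Theorem 2

Take $g'$ from Lemma 1. Let $S$ be the set of genotype pairs that encode a solution or a pair on which $g\ne g'$. Its uniform measure is at most $\sigma+2\sqrt\theta$. Runs on $g$ and $g'$ with the same random choices agree until a pair in $S$ is evaluated, so it suffices to bound that event for $g'$.

On $g'$, the two players are independent. One runs the (1,λ)-EA on a binary function. The other sees only ties, so its genotype and each of its mutants are uniform. By the proof of Theorem 1, each evaluated pair has density at most $C_T$ on the event that the first player has had no drop. The same union bound applies. ∎

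### Proof of Lemma 2

Give gene $\gamma$ a block of $r_\gamma2^{2d}$ bits. Label them with elements of $\mathbb F_2^d$, using each label equally often. Decode the block by adding the labels of its 1-bits and applying a fixed map that sends the uniform law on $\mathbb F_2^d$ to $\nu_\gamma$.

A uniform block gives an allele with law $\nu_\gamma$. Flipping a uniformly chosen bit of any block gives a fresh allele with that law. Let $\ell$ be the total length of a player's blocks, and append $m-\ell$ bits that the decoder ignores.

Call a generation *active* if some coding bit flips in some mutant. Inactive generations change no allele. Put $\xi=\lambda\ell\chi/m$ and suppose $\xi\le1$. Generations are independently active with some probability $\eta\in[\xi/2,\xi]$. Moreover:

- The next active generation belongs to the player about to move with probability $1/(2-\eta)$, which is within $\xi$ of $1/2$.
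- Given that a generation is active, two or more coding bits flip with probability at most $(\xi^2/2)/\eta\le\xi$.
- If exactly one coding bit flips, it is uniform, and the other $\lambda-1$ mutants express the parent's strategy. The exceptional mutant is selected with probability 1 if helpful, 0 if harmful, and $1/\lambda$ otherwise.

In the gene system, the next proposal belongs to a uniformly chosen player and to a gene chosen in proportion to its rate. It is ordinary with probability $1/\lambda$. Each active generation can therefore be coupled with the next proposal, with error probability at most $2\xi$.

The expected number of proposals by time $H$ is $2\lambda H\sum_\gamma r_\gamma$. By Markov's inequality, there are at most $Q=\lceil6\lambda H\sum_\gamma r_\gamma/\delta\rceil$ of them, except with probability $\delta/3$. Choose a polynomial $m\ge\max\{\ell,2\chi\}$ with $2\xi Q\le\delta/3$. The first $Q$ active generations take at most $2Q/\xi$ generations in expectation. They thus occur within $T=\lceil6Q/(\xi\delta)\rceil$ generations, except with probability $\delta/3$. ∎

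### Proof of Lemma 3

We describe each subroutine by its list of attempts.

*Reset:* $x_0,y_1,x_1,y_0,x_0$. After the first attempt, the design is $x_0$ or it wins. In either case $y_1$ is accepted. Next, $x_1$ is accepted because it wins, $y_0$ because the test is losing, and $x_0$ because it wins. So a reset leads from any position to $(x_0,y_0)$. We perform one before each of the following subroutines.

*The test player sends a bit $i$:* $y_i,x_1,x_0$. The first attempt is accepted. If $i=0$, the last is accepted because $x_0$ wins. If $i=1$, then $x_1$ is accepted and the last attempt is rejected.

*The design player sends a bit $i$:* $y_1,x_i,y_0$. The first two attempts are accepted. The last is rejected exactly when $i=0$.

*Query of a pair $(x,y)$ known to both players:* $y,y_0,y,x,x_0$. The first attempt is accepted, and the second is rejected exactly when $g(x_0,y)=0$. After the third, the position is $(x_0,y)$.

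- If $g(x_0,y)=1$, then $x$ is rejected exactly when $g(x,y)=0$, and $x_0$ is accepted.
- If $g(x_0,y)=0$, then $x$ is accepted, and $x_0$ is rejected exactly when $g(x,y)=1$.

So one of the last two attempts is rejected exactly when $g(x,y)\ne g(x_0,y)$. The test player now knows $g(x_0,y)$, and the design player knows $g(x,y)\oplus g(x_0,y)$. They exchange these bits, and both learn $g(x,y)$.

We may assume that $\mathcal B$ makes a fixed number of queries and halts in polynomial time whatever the answers. The design player first sends the random bits of $\mathcal B$. Both players then run $\mathcal B$, using the query subroutine, and also query its output $(x^*,y^*)$. After a last reset, they attempt $y^*,x^*,y^*$ if $g(x^*,y^*)=1$, and $y_1,x^*,y^*$ otherwise. All three attempts are accepted. ∎

### Proof of Lemma 4

In a diagonal anchor, a switch from $x_0$ to $x_1$ or from $y_0$ to $y_1$ is never harmful, and the reverse switch is never helpful. Consequently, in charging mode, moving a pointer to $\top$ is never harmful and moving it away from $\top$ is never helpful.

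By (1), all cells are initially blank except with probability $\delta$. Also by (1), no slow gene receives an ordinary proposal in $[0,T_0]$, except with probability $\delta$. On this interval we may therefore study the process with those proposals deleted. Slow genes then change only when the change is helpful. In particular, the seed genes do not change.

**Step 1: cells are never blanked.** We show this by induction over the proposals, together with the claim that a player's flags are charged only after all its timer cells.

Under the induction hypothesis, either no flag is charged or $K_0=0$. So no single change activates script mode. Blanking a cell lights no address and hence is not helpful. Charging a flag while some timer cell is blank lights no address either. This completes the induction.

**Step 2: all cells become charged.** Suppose the design player has a blank cell. Let $i$ be a blank timer cell if there is one, and a blank flag otherwise. Then $i$ is unlit, and charging it lights it.

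Consider five consecutive unit intervals. Prescribe the following proposals, with no other ordinary pointer proposals. We may assume that $i$ is not charged earlier.

1. Each design pointer receives one ordinary proposal, carrying $\top$. The design becomes $x_1$.
2. Each test pointer receives one, carrying $\bot$. Against $x_1$ no change is helpful or harmful, so the pointers become $(\bot,\bot)$. The test is now $y_0$, and no single change alters it.
3. Each design pointer receives one, carrying $i$. Against $y_0$ no change is helpful or harmful, so the pointers become $(i,i)$. The design is now $x_0$, and the only single change that alters it is the charging of $i$.
4. Each test pointer receives one, carrying $\top$. The test becomes $y_1$.
5. Cell $i$ receives an extra proposal carrying *charged*. This is helpful and is accepted.

The prescribed numbers of proposals for four pointers in five intervals have probability $e^{-20}$, and their alleles have probability $A^{-8}$. The last event has probability at least $1/2$, since $(\lambda-1)r\rho\ge1$. So, whatever the past, $i$ is charged with probability at least $\pi$.

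For a cell $i$ of the test player, send the design pointers to $\top$, then the test pointers to $i$, and then the design pointers to $\bot$. The position is $(x_0,y_0)$, so charging $i$ is helpful and the same bound holds.

The expected time to charge all $2M$ cells is thus at most $10M/\pi=\delta T_0$. All are charged at time $T_0$, except with probability $\delta$.

**Step 3: the players enter script mode.** Run for a further time $W/(2Nr)$. The number of ordinary proposals for each timer is Poisson with mean $W/2$. By Chebyshev's inequality, all these numbers lie in $[W/4,3W/4]$, except with probability $16(J+1)/W\le\delta$. By (1), except with probability $2\delta$, these proposals hit distinct cells and carry *blank*, and no other slow gene receives an ordinary proposal.

During this time, blanking a flag is never helpful, so all flags stay charged. A timer cell then affects the strategy only by switching the mode. While all $K_j\le W$, the script plays $x_1$ or $y_1$. Entering script mode is therefore never harmful, and leaving it is never helpful.

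It follows that all ordinary timer proposals are accepted. Each player accepts at most one extra timer proposal, which raises $K_0$ from 1 to 2. At the end, $3\le K_0$ and every $K_j\le3W/4+1<W$, so the configuration is ready. The failure probabilities sum to at most $6\delta$. ∎

### Proof of Lemma 5

Replace the flags by three slow *mode genes*, each uniform on {charging, toggle, script, spare}. The mode is the value shared by at least two of them. If this value is *spare* or does not exist, the mode is *toggle*. A cell is now lit exactly when it is charged.

Add a uniform *toggle bit* of rate $2^{-\lceil\log_2\lambda\rceil}$. Its ordinary and extra proposals together have a rate in $(1/2,1]$. In toggle mode, the player plays $x_i$ or $y_i$, where $i$ is this bit.

With probability $4^{-6}$, the design player's mode genes all start at *charging* and the test player's all start at *toggle*. We show that the design player's cells are then all charged at time $T_0$, with all other slow genes unchanged, with probability at least $1-3\delta$. As before, delete the ordinary proposals for slow genes, at a cost of $\delta$. The only slow genes that can then change are the design player's cells.

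**Blanking is unlikely.** Blanking a cell can be helpful only at the position $(x_1,y_0)$. The design player cannot enter this losing position by its own move, since $x_0$ wins against $y_0$. So the expected number of visits in $[0,T_0]$ is at most one plus the expected number of toggle proposals, which is at most $1+T_0$.

During a visit, helpful blankings have rate at most $2\lambda r$. Pointer proposals carrying $\bot$ have rate at least $2\lambda/A$ and end the visit. So some cell is blanked with probability at most $rA(1+T_0)\le\delta$.

**Charging is likely.** Let $i$ be a blank cell. In five unit intervals, prescribe the following, with no other toggle proposals for the test player and no other ordinary proposals for the design pointers.

1. Each design pointer receives an ordinary proposal carrying $\top$. If the test is $y_1$, the design becomes $x_1$.
2. The toggle bit receives a proposal carrying 0. Either the test is already $y_0$ or the change is helpful, so the test is now $y_0$.
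3. Each design pointer receives an ordinary proposal carrying $i$. From the first of these on, the design is $x_0$ and wins, so the pointers become $(i,i)$.
4. The toggle bit receives a proposal carrying 1, which is helpful.
5. Cell $i$ receives an extra proposal carrying *charged*, which is helpful.

This has probability at least $e^{-15}A^{-4}/32\ge\pi$, and it charges $i$ unless $i$ was charged earlier. Markov's inequality gives the claim, as in Lemma 4. Matching pennies is symmetric up to relabelling the opponent's strategies, so the claim also holds with the players exchanged.

**Changing modes.** The total proposal rate is polynomial and at least 1, and all individual rates and allele probabilities are at least $1/\mathrm{poly}(n)$. Hence any prescribed list of $O(1)$ ordinary proposals occurs next, within unit time, with probability $1/\mathrm{poly}(n)$. We use this twice.

Once the design player is charged, set its toggle bit to match its current strategy. Set the test pointers to $(\top,\top)$ or $(\bot,\bot)$ to match the current test. Then change the six mode genes one by one, so that the players exchange modes. None of these changes alters a strategy, so all are accepted. With probability at least $1-3\delta$, the test player is charged after a further time $T_0$, and no other slow gene has changed.

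Next, let the current loser switch, at most three times, until the position is $(x_1,y_1)$. Each switch takes one toggle change or at most two pointer changes, none of them harmful. Finally, change all mode genes to *script*. Every $K_j$ is 0, so no strategy changes. The resulting configuration is ready. ∎

### Proof of Lemma 6

Measure time by $\tau=Nrt$. Call an ordinary proposal for a timer cell a *tick*. For either player, the number $\Pi_j(\tau)$ of ticks of timer $j$ is a Poisson process of rate 1. Up to $\tau=Z$, consider these events:

- **(G1)** $|\Pi_j(\tau)-\tau|\le W$ for all timers and all times.
- **(G2)** No timer cell receives two ticks, no initially blank cell receives one, and no other slow gene receives an ordinary proposal.
- **(G3)** Every tick carries *blank*.

By Doob's maximal inequality, (G1) fails with probability at most $2(J+1)Z/W^2$. Each slow gene receives a Poisson number of ordinary proposals with mean $Z/N$, so the third quantity in (1) bounds the failure probability of (G2). That of (G3) is at most $2(J+1)Z\rho\le2M\rho$.

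Assume all three events, at a cost of $3\delta$. The rest of the proof is deterministic.

Call timer $j$ *punctual* if it has accepted all its ticks and at most one extra proposal, a blanking one. Then
$$|K_j-\tau|\le2W. \tag{2}$$
Call it *late* if $K_0-K_j\ge14W$ held at some moment, and since then timers 0 and $j$ have accepted all their ticks and no extra proposals. By (G1), a late timer has $K_0-K_j\ge10W$.

Let $I_0=[0,23W)$, and for $1\le j\le J$ let
$$I_j=[20Wj+3W,\ 20W(j+1)+3W).$$
In $I_j$ with $j\ge1$, the *current timer* is timer $j$ of the mover of round $j$. There is none in $I_0$. We prove the following by induction over the proposals.

- During $I_j$, every timer other than the current one accepts all ticks and no extra proposals. No cell is recharged, and no slow gene outside the timers changes.
- At the end of $I_j$, the current timer is punctual if the protocol accepts round $j$, and late if it rejects that round.

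**Only the current verdict can change.** By the induction hypothesis and readiness, no single change affects a mode or a seed. During $I_j$ with $j\ge1$, (2) gives $K_0\ge20Wj+W$ for both players.

For $i<j$, the verdict $e_i$ is therefore read from $K_0-K_i$. This difference is at most $4W$ if round $i$ was accepted and at least $10W$ otherwise. So $e_i$ is correct, and no single change alters it.

For $i>j\ge0$, both $K_0$ and $K_i$ are at most $20W(j+1)+5W\le c_i-2$. So $e_i=0$, and no single change alters it.

Thus, during $I_j$, only a change of $e_j$ can alter a strategy. The opponent stays fixed, and raising $e_j$ from 0 to 1 is exactly the attempt of round $j$.

**The current round.** At the start of $I_j$ we have $K_j<c_j$ and $e_j=0$. While the current timer is punctual and $K_j\le c_j$, (2) gives $K_0\le20Wj+10W$. In this range, only a step of $K_j$ to $c_j$ can raise $e_j$. By (2), $K_j$ reaches $c_j-1$ during $I_j$. There are two cases.

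*The attempt is not harmful.* The next tick, or an earlier helpful extra proposal, raises $K_j$ to $c_j$. Afterwards, a change that resets $e_j$ is not helpful, since it reverses a change that was not harmful. So no further extra proposal is accepted. No tick resets $e_j$, since $K_j\ge c_j$ and $K_0-K_j\le4W$. The timer remains punctual.

*The attempt is harmful.* The mover wins throughout $I_j$ and accepts no extra proposals. The ticks of the current timer are rejected, and $K_j$ stays at $c_j-1$, until $K_0$ reaches $20W(j+1)$. By (2), this happens within $I_j$. At that tick $K_0-K_j=14W+1$, so $e_j$ remains 0 and the tick is accepted. From then on $K_0-K_j\ge10W$, so no single change alters $e_j$. The timer is late.

This completes the induction. At the end of $I_j$, the strategies are those of the protocol after round $j$. ∎

### Proof of Theorem 3

Use the protocol of Lemma 3 and the gene system of Section 4.2 with $\delta=\varepsilon/12$, assuming $\varepsilon\le1$. A majority of $s$ uniform bits has margin one with probability at most $2/\sqrt s$. So both seeds are stable except with probability $\delta$.

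Complementing the genes of a seed bit flips that bit and preserves stability. Conditional on stability, the seeds are therefore uniform and independent. With probability $\alpha(g)\beta(g)$, they give both a diagonal anchor and a successful run of $\mathcal B$.

Lemmas 4 and 6 then lead to a solution in polynomial time, except with probability $9\delta$. Lemma 2 costs another $\delta$. ∎

### Proof of Theorem 4

**1 ⇒ 2.** For (a), run the CoEA for $T$ generations and output one of its $T+1$ pairs uniformly at random. For (b), apply Theorem 2 to the given encoding. Its last term is $n^{-\omega(1)}$, so $\sigma(g)+2\sqrt{\theta(g)}\ge1/\mathrm{poly}(n)$ on every instance. Hence also $\sigma(g)+\theta(g)\ge1/\mathrm{poly}(n)$.

**2 ⇒ 1.** Let each player draw two strategies from its seed by blind sampling with the encoding in (b). Take $\mathcal B$ from (a) and $\delta=1/12$. For a common, sufficiently large polynomial $\lambda\ge n$, consider four gene systems:

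1. the system of Section 4.2;
2. that system with the players' roles exchanged, that is, built for the game $1-g$;
3. the variant of Lemma 5;
4. a system in which each player plays its first sampled strategy.

Fix an instance. System 4 starts at a solution with probability $\sigma(g)$. The two sampled designs are exchangeable, and so are the two tests. By the classification after Definition 2, for at least one of systems 1–3 the samples form the required anchor with probability at least $\theta(g)/12$.

As in Theorem 3, the seeds are stable with probability at least $1-\delta$ and are uniform given stability. By Lemmas 3–6, one of the four systems therefore reaches a solution within a polynomial time $H$ with probability at least some $p=1/\mathrm{poly}(n)$. Neither $H$ nor $p$ depends on the instance.

Give each player the genes of all four systems and three *selector genes*, each uniform on $\{1,2,3,4\}$. The player expresses the system named by at least two selectors, or system 4 if there is none. Let the selectors have a dyadic, inverse-polynomial rate of at most $1/(12H)$.

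With probability at least $4^{-6}/2$, all six selectors initially name the right system and receive no ordinary proposal before time $H$. Their extra proposals are then never helpful, and the chosen system evolves with its own law. The combined system thus succeeds with probability at least $4^{-6}p/2$. Apply Lemma 2 with error $4^{-6}p/4$. ∎

### Proof of Corollary 1

Under uniform sampling, the shifted weights of $y_0,x_0,y_1,x_1$ are independent binomial variables. They increase strictly in this order with probability $1/24-o(1)$, and then the four strategies form a diagonal anchor. This gives condition (b).

A uniform pair has equal shifted weights with probability $\Omega(n^{-1/2})$. At such a pair, flipping bit $i$ of $x$ makes the design fail exactly when $(x\oplus a)_i=1$. Flipping bit $i$ of $y$ does so exactly when $(y\oplus b)_i=0$. So $2n$ queries reveal $a$ and $b$, which gives condition (a). Theorem 4 applies.

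For the EA, under any encoding some solution has at most a $4^{-n}$ fraction of the genotypes. Apply Theorem 1 with $\lambda T\le2^{cn}$ for a small constant $c>0$. ∎

### Proof of Corollary 2

With one test, $\theta=0$, and some instance has $\sigma\le1/(2^n-1)$. Apply Theorem 2 with $\lambda T\le2^{cn}$ for a small constant $c>0$.

With two tests, let $y_0$ be the new test and $y_1$ the old one, and put $x_0=0$ and $x_1=2^n-1$. This is a diagonal anchor for every $t$. Apply Theorem 3 with binary search as $\mathcal B$. ∎

### Proof of Corollary 3

One membership query determines a payoff. Conversely, the payoff of the constant-1 circuit on $y$ is $f(y)$. So condition (a) of Theorem 4 is the stated learnability.

Let $y_0=0^n$ and $y_1=10^{n-1}$. Let $x_1$ be a uniformly random function of the first input bit, and let $x_0$ be the function of that bit that agrees with $x_1$ on $y_0$ but not on $y_1$. With probability $1/4$, $x_1$ is correct on both tests, and then the four strategies form a diagonal anchor. Theorem 3, with $\alpha=1/4$ and sufficiently small $\varepsilon$, gives sufficiency and the stated success probability. Theorem 4 gives necessity. ∎
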